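\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\CW}{\operatorname{CW}}
\newcommand{\AR}{\widetilde{\mathrm{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\wbar}{\underline{\omega}}
\newcommand{\abar}{\overline{\alpha}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Converses to the Barriers for Rectangular Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Christandl, Le Gall, Lysikov and Zuiddam showed that the support functionals limit what an intermediate tensor $T$ can prove about rectangular matrix multiplication. We ask how much of what this barrier permits can be achieved when $T$ is arbitrary. Let $T$ be any concise tensor, other than a matrix, over an algebraically closed field, and let $N$ be its largest dimension. We prove that the barrier for the dual exponent $\alpha$ is tight up to a factor $O(\log N)$. For the Coppersmith--Winograd tensors $\CW_q$ the best obtainable bound on $\alpha$ is $\Theta(1/\log q)$. For $n\times n$ by $n\times n^p$ multiplication with large $p$ we prove a dichotomy: either the barrier exceeds $p+1$ by a constant factor, or the single tensor $T$ yields the exponent $p+1+O(N\log N/p)$.

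\tableofcontents

\section{Introduction}

Suppose that we are handed a tensor of small asymptotic rank. What can it prove about multiplying rectangular matrices?

Write $\omega(p)$ for the exponent of multiplying an $n\times n$ matrix by an $n\times\lceil n^p\rceil$ matrix, so that $\omega(p)\ge\max(2,p+1)$. Two classical theorems say that this lower bound is right at the two ends of the range. Coppersmith~\cite{Cop82} proved that the \emph{dual exponent} $\alpha=\max\{p:\omega(p)=2\}$ is positive. Lotti and Romani~\cite{LR83} proved that $\omega(p)-(p+1)\to0$ as $p\to\infty$.

Both theorems, and their later improvements, start from carefully chosen tensors. Christandl, Le Gall, Lysikov and Zuiddam~\cite{CLLZ} proved a barrier that says what a given tensor cannot achieve. We prove that, at both ends, their barrier is the only obstruction in a qualitative sense. Every tensor that the barrier allows to prove Coppersmith's theorem does prove it, and the same holds for the theorem of Lotti and Romani. Both statements come with explicit bounds.

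\subsection{What does it mean for a tensor to prove a bound?}

We work over an algebraically closed field $\FF$ of any characteristic. Logarithms and entropies are to base $e$. We write $\le$ for restriction, $\AR$ for asymptotic rank, $\mm{n}$ for the diagonal tensor, and
\[
\mm{a,b,c}=\sum_{i=1}^a\sum_{j=1}^b\sum_{k=1}^c x_{ij}y_{jk}z_{ki}.
\]
An \emph{intermediate tensor} is a concise tensor whose three dimensions are at least $2$. (If one dimension is $1$, the tensor is a matrix, and none of its powers restricts to $\mm{2,2,2}$.)

A $T$-method in the sense of~\cite{CLLZ} bounds $\omega(p)$ by embedding matrix products in powers of $T$. The best bounds that it can give on $\omega(p)$ and on $\alpha$ are
\begin{align*}
\omega_T(p)&=\inf\Bigl\{\frac{k\log\AR(T)-\log s}{\log n}:\ \mm{n,n,m}^{\oplus s}\le T^{\otimes k},\ n\ge2,\ m\ge n^p\Bigr\},\\
\alpha_T&=\sup\{p\ge0:\omega_T(p)\le2\}.
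\end{align*}
Here and below an empty supremum is $0$.

For a probability vector $\theta=(\theta_1,\theta_2,\theta_3)$, Strassen's support functional~\cite{Str91} is given by $\log\zeta^\theta(T)=\min\max_P\sum_i\theta_iH(P_i)$. The minimum is over bases, $P$ runs over the distributions on the support of $T$ in these bases, and $P_i$ are the marginals. Put
\[
\wbar_T(p)=\sup_\theta\,\bigl(2\theta_1+(p+1)(1-\theta_1)\bigr)\frac{\log\AR(T)}{\log\zeta^\theta(T)},
\qquad
\abar_T=\sup\{p\ge0:\wbar_T(p)\le2\}.
\]
By \emph{the barrier} we mean the inequalities $\omega_T(p)\ge\wbar_T(p)$ and $\alpha_T\le\abar_T$, which are proved in~\cite[Sections~3 and~4]{CLLZ}.

\subsection{History of algorithms and converses}

For a long time the best bounds on $\alpha$ came from the laser method applied to $\CW_q$, which gave $\alpha>0.321334$~\cite{WXXZ24}. The classical rate in the theorem of Lotti and Romani is $O(1/\log p)$, obtained from tensors that grow with $p$~\cite{LR83,HP98}.

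In 2026 OpenAI~\cite{OAI26} proved $\omega(1)\le9/4$ over $\mathbb C$, using a new lemma that separates summands with a common leg. Uzna\'nski~\cite{Uzn26}, and over every field Amanov, van den Berg and Zuiddam~\cite[Theorem~1.2]{ABZ26}, extended the proof to
\begin{equation}\label{eq:known}
\alpha\ge\tfrac12,\qquad \omega(p)\le p+1+\tfrac1{4p}\quad(p\ge\tfrac12).
\end{equation}
These proofs use polynomial multiplication tensors of unbounded size. An exact determination of the rectangular exponents has since been announced (it is an input to~\cite{Ana26}). We do not use it. Knowing $\omega(p)$ does not tell us what a given tensor $T$ can prove.

Converses to barriers are known mostly for tensors with combinatorial structure. Strassen~\cite{Str91} showed that the support functionals determine the asymptotic subrank of tight tensors, and Alman~\cite{Alm19} proved a corresponding completeness theorem for tensors to which the laser method applies.

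The closest earlier result for arbitrary tensors is due to Alman, Li and Pratt~\cite[Theorem~1.5]{ALP26}. They proved that if some $\theta_i$ vanishes, then $\zeta^\theta(T)$ is attained by matrix multiplication tensors extracted from powers of $T$. This controls two legs at a time. To bound $\alpha$ one has to preserve the whole first leg while producing an index that is shared by the other two legs, and their theorem does not provide such an index. We know of no earlier lower bound on $\alpha_T$ for general $T$.

\subsection{New converses for rectangular matrix multiplication}

We begin with two examples, then state the results, and then explain the idea behind them.

\subsubsection{Illustration of the converses}

The barrier for $\alpha$ via $\CW_q$ is tabulated in~\cite{CLLZ} for $q\le14$, and it decreases slowly with $q$. We show that it has the right order of magnitude:
\[
\frac1{26+32\log(q+2)}\le\alpha_{\CW_q}\le\abar_{\CW_q}\le\frac2{\log(q+2)}.
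\]

At the other end there is no need to let the tensor grow with $p$. Every fixed $\CW_q$ proves $\omega(p)\le p+1+O(1/p)$, which is the order in~\eqref{eq:known}. So does the $2\times2\times2$ multiplication tensor $W$ of $\FF[t]/(t^2)$.

\subsubsection{The converses in tensor language}

\begin{theorem}\label{th:alpha}
Every intermediate tensor $T$ with largest dimension $N$ satisfies
\[
\frac{\abar_T}{26+32\log N}\le\alpha_T\le\abar_T.
\]
In particular, $\alpha_T>0$ if and only if $\abar_T>0$.
\end{theorem}

Mixing a tensor with its mirror image almost always makes the barrier positive, provided that the asymptotic rank is minimal.

\begin{corollary}\label{cor:mirror}
Let $T$ be an intermediate tensor whose asymptotic rank equals its first dimension, and let $T'$ be $T$ with the second and third legs exchanged. Unless $T$ is isomorphic to an outer product $\mm{a,b,1}$, we have $\alpha_{T\otimes T'}>0$.
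\end{corollary}

Square matrices $K_1,\dots,K_h$ have \emph{full noncommutative rank} if $\sum_iK_i\otimes A_i$ is invertible for some square matrices $A_i$.

\begin{theorem}\label{th:large}
Let $T$ be an intermediate tensor.
\begin{enumerate}
\item[\upshape(i)] Suppose that the slices of $T$ along the first leg are $N\times N$ matrices of full noncommutative rank, and that $\AR(T)=N$. Then
\[
\omega_T(p)\le p+1+\frac{46N\log N}{p}\qquad\text{for all }p\ge6N\log N.
\]
\item[\upshape(ii)] In every other case there is an $\eps>0$ such that $\wbar_T(p)\ge(1+\eps)(p+1)$ for all $p\ge0$.
\end{enumerate}
\end{theorem}

Thus $\omega_T(p)-(p+1)$ is either $\Omega(p)$ or $O(1/p)$. For no tensor does it tend to a positive constant or decay like $1/\log p$. For each $N\ge2$ we give a tensor for which the error term in~(i) is within a factor $O(\log^2p)$ of the barrier as $p\to\infty$ (Lemma~\ref{lem:Ubarrier}).

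\begin{remark}
These theorems concern the power of a given tensor. They give no new bound on $\omega(p)$ itself, and we have not optimised the constants. We do not know whether the factor $\log N$ in Theorem~\ref{th:alpha} can be replaced by a constant.
\end{remark}

\subsubsection{Outer products as catalysts}

It is easy to find structure in an arbitrary tensor if we may discard most of it. For instance, every intermediate tensor degenerates to $W$~\cite{CGZ23}. Here we may not. To prove $\omega(p)=2$ from $T^{\otimes k}$, all of the first leg has to be used, up to a factor $e^{o(k)}$.

We therefore regard $T$ as a space of matrices and only use degenerations that preserve the dimension of this space. Before degenerating, we multiply $T$ by a large outer product $\mm{a,b,1}$. This costs nothing asymptotically, because the outer product is returned, and it helps in two ways. Generic linear maps now attain the ranks predicted by noncommutative rank. Also, we now have many copies of $T$ with a common leg, and different copies can be degenerated differently.

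For Theorem~\ref{th:alpha} we perform Gaussian elimination by rows on one copy and by columns on another. The two outcomes together form a partial matrix whose shape is far from a rectangle, and such a shape yields a diagonal tensor at no loss. For Theorem~\ref{th:large} we show that all tensors in case~(i) reduce to one tensor $U_N$, which we analyse by degenerating a small fraction of the copies differently from the rest.

\subsection{Overview of the next sections}

Section~\ref{sec:tools} collects the known results that we use. Section~\ref{sec:alpha} proves Theorem~\ref{th:alpha} and Corollary~\ref{cor:mirror}, and Section~\ref{sec:large} proves Theorem~\ref{th:large}. In Section~\ref{sec:explicit} we compare the converses with the barrier for $\CW_q$ and $U_N$.

\section{Reductions from an intermediate tensor}\label{sec:tools}

A \emph{spectral point} is a map $F$ from tensors to nonnegative reals that is monotone under restriction, additive under $\oplus$, multiplicative under $\otimes$, and satisfies $F(\mm1)=1$. We use the following facts from~\cite{Str88}. Spectral points are monotone under degeneration. Each has exponents $f_1,f_2,f_3\in[0,1]$ with
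\[
F(\mm{a,b,c})=a^{f_2}b^{f_3}c^{f_1},
\]
so $f_i$ belongs to the index that does not occur on leg $i$. Finally, if $F(S)\le F(T)$ for all $F$, then $S^{\otimes k}\le T^{\otimes k}\otimes\mm{2^{o(k)}}$.

\begin{definition}
A triple $(a,b,c)$ of nonnegative reals is a \emph{rate} of $T$ if $\log F(T)\ge f_2a+f_3b+f_1c$ for every spectral point $F$.
\end{definition}

\begin{lemma}\label{lem:rate}
Let $(a,b,c)$ be a rate of an intermediate tensor $T$. If $a,b\ge\nu>0$ and $c\ge p\nu$, then $\omega_T(p)\le\log\AR(T)/\nu$.
\end{lemma}

\begin{proof}
A space of matrices of rank at most one has a one-dimensional common row space or column space. So $T$ has a slice of rank at least $2$ in each direction, and $T^{\otimes3}\ge\mm{2,2,2}\ge\mm2$.

Fix $0<\nu'<\nu$. For large $j$ the integers $n=\lceil e^{j\nu'}\rceil$ and $m=\lceil n^p\rceil$ satisfy $n\le e^{j\nu}$ and $m\le e^{jp\nu}$. Then $F(\mm{n,n,m})\le F(T^{\otimes j})$ for all $F$. Hence $\mm{n^k,n^k,m^k}\le T^{\otimes(jk+o(k))}$, which gives $\omega_T(p)\le\log\AR(T)/\nu'$.
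\end{proof}

Since $\omega(\alpha)=2$ and spectral points are bounded by rank, every spectral point satisfies
\begin{equation}\label{eq:alpha}
f_2+f_3+\alpha f_1\le2.
\end{equation}

\subsubsection*{Sums that share a leg}

A sum $T=T_1+\dots+T_m$ \emph{shares leg $i$} if, on each of the other two legs, the summands use disjoint sets of variables. The following is the separation lemma of~\cite[Proposition~3.1]{OAI26}. For the form below, over every field, see~\cite{Lu26}, \cite[Lemmas~3.4 and~3.5]{DLSW26} and~\cite[Theorem~2.8]{Li26}.

\begin{theorem}\label{th:sep}
If $T=T_1+\dots+T_m$ shares leg $i$, then $T^{\oplus(2m-1)}$ degenerates to the product of $\bigoplus_hT_h$ with an inner product of length $m$ on the other two legs. Hence every spectral point satisfies
\begin{equation}\label{eq:sep1}
F(T)\ge\tfrac12\,m^{f_i-1}\sum_hF(T_h).
\end{equation}
If the $T_h$ are nonzero, then for every probability vector $Q$,
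\begin{equation}\label{eq:sep2}
\log F(T)\ge f_iH(Q)+\sum_hQ_h\log F(T_h).
\end{equation}
\end{theorem}

Inequality~\eqref{eq:sep2} follows by applying~\eqref{eq:sep1} to the summands of a fixed type in $T^{\otimes k}$.

\subsubsection*{Tensors as spaces of matrices}

A subspace $X\subseteq Y\otimes Z$ with basis $B_1,\dots,B_N$ defines the tensor $\sum_ix_i\otimes B_i$, and every concise tensor arises in this way. \emph{Rows} are indexed by a basis of $Y$ and \emph{columns} by a basis of $Z$. The full space $\FF^b\otimes\FF^a$ is the outer product $\mm{a,b,1}$.

Fix an ordered basis $z_1,z_2,\dots$ of $Z$. Let $C_j\subseteq Y$ be the set of $j$th columns of those elements of $X$ whose first $j-1$ columns vanish. \emph{Column elimination} replaces $X$ by $\bigoplus_jC_j\otimes z_j$. This is a degeneration that preserves $\dim X$: choose a basis of $X$ in echelon form, multiply $z_j$ by $\eps^j$, and divide each basis element by its lowest power of $\eps$. If $X$ is a direct sum of subspaces on disjoint sets of rows, then column elimination acts on each of them separately. \emph{Row elimination} is defined symmetrically.

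\subsubsection*{Harder--Narasimhan filtrations}

For $X'\subseteq X$ let $Y(X')\subseteq Y$ be the span of the columns of the elements of $X'$. Call $X$ \emph{$Y$-semistable} if $\dim Y(X')/\dim X'\ge\dim Y/\dim X$ for all $X'\ne0$. The next statement combines King's criterion~\cite{Kin94} with the description of the semi-invariants of the Kronecker quiver as determinants~\cite{DW00,DZ01}.

\begin{theorem}\label{th:blowup}
Let $X\subseteq Y\otimes Z$ be $Y$-semistable, with $\dim X=n$ and $\dim Y=m$. Let $K_i\colon X\to Y$ be the map to the $i$th column. There are $t\ge1$ and $tn\times tm$ matrices $A_i$ such that $\sum_iK_i\otimes A_i\colon X\otimes\FF^{tm}\to Y\otimes\FF^{tn}$ is invertible.
\end{theorem}

A concise $X$ has a \emph{Harder--Narasimhan filtration} $0=X_0\subset X_1\subset\dots\subset X_r=X$. With $Y_u=Y(X_u)$, each quotient $X_u/X_{u-1}$ embeds in $(Y_u/Y_{u-1})\otimes Z$ as a $(Y_u/Y_{u-1})$-semistable subspace. The dimensions $n_u=\dim X_u/X_{u-1}$ and $m_u=\dim Y_u/Y_{u-1}$ are positive, and the slopes $\sigma_u=n_u/m_u$ strictly decrease. Since $Y_u/Y_{u-1}$ is spanned by the columns of $n_u$ matrices,
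\begin{equation}\label{eq:slopes}
1/\dim Z\le\sigma_u\le\dim Z.
\end{equation}

\begin{theorem}[{\cite[Theorems~1.1 and~1.2]{ALP26}}]\label{th:edge}
For $0\le t\le1$ the functional $\zeta^{(1-t,t,0)}$ is a spectral point, and $\zeta^{(1-t,t,0)}(T)=\sum_un_u^{1-t}m_u^t$. The same holds with the legs permuted.
\end{theorem}

The exponents of a support functional are $f_i=1-\theta_i$~\cite{Str91}.

\section{A converse for the dual exponent}\label{sec:alpha}

In this section $T$ is an intermediate tensor given by $X\subseteq Y\otimes Z$, and we put $N=\dim X$ and $L=\log N$. We first bound the barrier by an explicit number $\gamma(T)$. After two preliminary subsections we show that $T$ achieves a fraction $\Omega(1/L)$ of this number.

\subsection{The edge bound}

\begin{definition}
Let $\ell_Y=\sum_u\frac{n_u}N\log\sigma_u$, and define $\ell_Z$ in the same way with $Y$ and $Z$ exchanged. The \emph{edge bound} of $T$ is
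\[
\gamma(T)=1-\frac{2\max(\ell_Y,\ell_Z)}L.
\]
\end{definition}

By Theorem~\ref{th:edge}, as $t\to0$,
\begin{equation}\label{eq:deriv}
\log\zeta^{(1-t,t,0)}(T)=L-t\ell_Y+O(t^2),\qquad
\log\zeta^{(1-t,0,t)}(T)=L-t\ell_Z+O(t^2).
\end{equation}

\begin{lemma}\label{lem:gamma}
If $\abar_T>0$, then $\AR(T)=N$ and $\abar_T\le\gamma(T)$.
\end{lemma}

\begin{proof}
Suppose $\wbar_T(p)\le2$. The choice $\theta=(1,0,0)$ gives $\AR(T)\le N$, so equality holds. The choice $\theta=(1-t,t,0)$ then gives $(2-(1-p)t)L\le2L-2t\ell_Y+O(t^2)$. Hence $p\le1-2\ell_Y/L$, and the same holds for $\ell_Z$.
\end{proof}

\subsection{Patterns}

A \emph{pattern} is a nonempty finite set $E$ of cells of a matrix. We identify it with the subspace spanned by these cells, that is, with the tensor $\sum_{(i,j)\in E}x_{ij}y_iz_j$. Pick a cell $(y,z)\in E$ uniformly at random. Let $r(E)=H(z\mid y)$ be the expected logarithm of the number of cells in its row, and let $c(E)=H(y\mid z)$ be the same for its column. The mutual information of $y$ and $z$ is
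\[
I(E)=\log|E|-r(E)-c(E)\ge0.
\]
It vanishes exactly when $E$ is a rectangle.

Patterns are partial matrix multiplication tensors in the sense of Sch\"onhage~\cite{Sch81}. The next lemma says that $E$ is worth at least a diagonal tensor of size $e^{I(E)}$ times an outer product, with no loss on the first leg. The random colouring is the binning argument of Slepian and Wolf~\cite{SW73}.

\begin{lemma}\label{lem:pattern}
Every pattern $E$ and every spectral point $F$ satisfy
\[
\log F(E)\ge\log|E|-(1-f_2)\,r(E)-(1-f_3)\,c(E).
\]
\end{lemma}

\begin{proof}
Let $k$ be a multiple of $|E|$. Restrict $E^{\otimes k}$ to the pattern $G$ of sequences that contain all cells of $E$ equally often. Then $|G|=|E|^ke^{-o(k)}$. By symmetry and type counting, all nonempty rows of $G$ have the same size $D=e^{kr(E)+o(k)}$, and all nonempty columns have the same size $D'=e^{kc(E)+o(k)}$.

Colour the rows independently and uniformly with $D'$ colours, and give each cell the colour of its row. Keep a cell if no other cell in its column has the same colour. This happens with probability $(1-1/D')^{D'-1}\ge1/e$. Fix a colouring that keeps at least $|G|/e$ cells, and set the $x$-variables of the other cells to zero.

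The colour classes $G_1,\dots,G_{D'}$ form a sum that shares the third leg. Within one class, different rows occupy disjoint columns. So $G_h$ is a direct sum of tensors $\mm{d,1,1}$ with $d\le D$. As $d^{f_2}\ge dD^{f_2-1}$, we have $F(G_h)\ge|G_h|D^{f_2-1}$. By~\eqref{eq:sep1},
\[
F(E)^k\ge\frac{|G|}{2e}\,D^{f_2-1}(D')^{f_3-1}.
\]
Take logarithms, divide by $k$, and let $k\to\infty$.
\end{proof}

Rows of different sizes force mutual information.

\begin{lemma}\label{lem:info}
Let $E$ be the union of two patterns $E_1,E_2$ that have equally many cells and lie on disjoint sets of rows. Let $\Lambda\ge0$, and suppose that every row of $E_2$ is at most $e^\Lambda$ times as large as every nonempty row of $E_1$. Then
\[
I(E)\ge\frac{I(E_2)}2\qquad\text{and}\qquad I(E)\ge\frac{r(E_2)-r(E_1)}{4(1+\Lambda)}.
\]
\end{lemma}

\begin{proof}
The row $y$ determines which part the cell lies in. So the chain rule gives $I(E)\ge(I(E_1)+I(E_2))/2$, and the first inequality follows.

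Let $(y,z)$ and $(y',z')$ be independent uniform cells of $E$. By Jensen's inequality,
\[
I(E)\ge-\log\Pr[(y,z')\in E]\ge\Pr[(y,z')\notin E].
\]
If the rows $y$ and $y'$ have sizes $D$ and $D'$, put $\xi=\log(D'/D)$. Given $y$ and $y'$, the last event has probability at least $\max(0,1-e^{-\xi})$. With probability $1/4$ the first cell lies in $E_1$ and the second in $E_2$. Conditioned on this, $\xi$ has mean $r(E_2)-r(E_1)$ and is at most $\Lambda$. It remains to note that $\max(0,1-e^{-\xi})\ge\xi/(1+\Lambda)$ for all $\xi\le\Lambda$.
\end{proof}

\subsection{From tensors to patterns}

After multiplication by an outer product, elimination produces a staircase whose steps are the Harder--Narasimhan slopes. This is an exact, catalytic relative of the extraction procedure in~\cite{ALP26}.

\begin{lemma}\label{lem:stairs}
Let $M$ be sufficiently divisible. There is a basis of $Z\otimes\FF^M$ for which column elimination turns $X\otimes\FF^M\subseteq Y\otimes(Z\otimes\FF^M)$ into a pattern with nested columns that has $m_u$ rows of size $M\sigma_u$ for each $u$. Here $Y$ carries a basis adapted to the subspaces $Y_u$.
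\end{lemma}

\begin{proof}
For any basis of $Z\otimes\FF^M$, the map to the first $j$ columns has the form
\[
\Phi_j=\sum_iK_i\otimes A_i\colon\ X\otimes\FF^M\to Y\otimes\FF^j,
\]
where the $A_i$ are $j\times M$ matrices. If the basis is generic, so are the $A_i$. The map $\Phi_j$ sends $X_u\otimes\FF^M$ into $Y_u\otimes\FF^j$, so it induces a map $\Phi_{j,u}$ on the $u$th quotients.

For $j=M\sigma_u$, which is at most $\dim(Z\otimes\FF^M)$ by~\eqref{eq:slopes}, some choice of the $A_i$ makes $\Phi_{j,u}$ bijective: repeat the matrices of Theorem~\ref{th:blowup} along a block diagonal. A generic basis therefore achieves this for all $u$ at once. For such a basis, $\Phi_{j,u}$ is surjective when $j\le M\sigma_u$ and injective when $j\ge M\sigma_u$.

Fix $j\ge1$, and let $v$ be the number of $u$ with $M\sigma_u\ge j$. The maps $\Phi_{j-1,u}$ with $u>v$ are injective. Hence $\ker\Phi_{j-1}\subseteq X_v\otimes\FF^M$, and so $C_j\subseteq Y_v$. The maps $\Phi_{j,u}$ with $u\le v$ are surjective. Hence $\Phi_j$ maps $X_v\otimes\FF^M$ onto $Y_v\otimes\FF^j$. In particular it attains $(0,\dots,0,y)$ for every $y\in Y_v$. Thus $C_j=Y_v$, which is the claimed pattern.
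\end{proof}

We now build three patterns. Fix an $M$ for which Lemma~\ref{lem:stairs} and its mirror image both apply, and consider $T\otimes\mm{M,M,1}$. Column elimination turns it into a pattern $E_1$ with $Mm_u$ rows of size $M\sigma_u$. Row elimination turns it into a pattern $E_2$ with nested rows. We have
\[
r(E_1)=\ell_Y+\log M,\qquad c(E_2)=\ell_Z+\log M.
\]

The tensor $T\otimes\mm{M,2M,1}$ consists of two copies of $T\otimes\mm{M,M,1}$ on disjoint sets of rows. First perform the row elimination on the second copy. This leaves the first copy unchanged and turns the second into $\bigoplus_jy_j\otimes R_j$, with nested subspaces $R_j$. Then perform column elimination on both copies, in the basis that produces $E_1$. The first copy becomes $E_1$. Each $R_j$ becomes a coordinate subspace of the same dimension, and inclusions are preserved. So the second copy becomes $E_2$, up to a permutation of the columns. Call the union $E_3$.

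To remove the contribution of the outer products, put $r_i=r(E_i)-\log M$ for $i=1,2,3$, and
\[
c_1=c(E_1)-\log M,\qquad c_2=c(E_2)-\log M,\qquad c_3=c(E_3)-\log(2M).
\]
Then
\begin{equation}\label{eq:ri}
r_1=\ell_Y,\qquad c_2=\ell_Z,\qquad r_3=\tfrac12(r_1+r_2),\qquad r_i+c_i=L-I(E_i).
\end{equation}
Apply Lemma~\ref{lem:pattern} and divide by the value of $F$ on the outer product. We obtain
\begin{equation}\label{eq:three}
\log F(T)\ge L-(1-f_2)\,r_i-(1-f_3)\,c_i\qquad(i=1,2,3).
\end{equation}

\subsection{The converse for $T$-methods}

The following theorem makes no assumption on the asymptotic rank.

\begin{theorem}\label{th:convert}
Suppose that $\dim Y,\dim Z\le N$ and $\gamma(T)>0$. Then $(L/2,\,L/2,\,pL/2)$ is a rate of $T$, where
\[
p=\frac{\alpha\,\gamma(T)}{13+16L}.
\]
\end{theorem}

\begin{proof}
Put $g=\gamma(T)L/2$ and $w=L-\ell_Y-\ell_Z$. Then $\ell_Y,\ell_Z\le L/2-g$. It follows that $w\ge2g$ and $|\ell_Y-\ell_Z|\le w$.

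We first locate the point $(r_3,c_3)$. The rows of $E_2$ have size at most $M\dim Z$. By~\eqref{eq:slopes}, those of $E_1$ have size at least $M/\dim Z$. So Lemma~\ref{lem:info} applies to $E_3$ with $\Lambda=2L$. Together with~\eqref{eq:ri} it gives
\[
w=I(E_2)+(r_2-r_1)\le K\,I(E_3),\qquad\text{where }K=6+8L.
\]
Moreover $r_2=L-\ell_Z-I(E_2)$, and therefore
\begin{align*}
r_3&=\tfrac12(r_1+r_2)\le\tfrac12(L+\ell_Y-\ell_Z),\\
c_3&=L-r_3-I(E_3)\le L-r_3-\tfrac12I(E_2)=\tfrac12(L+\ell_Z-\ell_Y).
\end{align*}
In summary,
\begin{equation}\label{eq:third}
r_3,\,c_3\le\tfrac12(L+w),\qquad r_3+c_3\le L-w/K.
\end{equation}

We claim that for all $\mu,\lambda\ge0$,
\begin{equation}\label{eq:claim}
\min_i\,(\mu r_i+\lambda c_i)\le(\mu+\lambda)\Bigl(\frac L2-\frac g{2K+1}\Bigr).
\end{equation}
We may assume $\mu+\lambda=1$. Suppose that $t=\mu-\lambda\ge0$. Then $\mu r_i+\lambda c_i=tr_i+(1-t)(r_i+c_i)/2$. For $i=1$ this is at most $L/2-tg$, which proves the claim if $t\ge1/(2K+1)$. For smaller $t$ we take $i=3$. By~\eqref{eq:third} the value is at most
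\[
\frac L2-\frac w2\Bigl(\frac{1-t}K-t\Bigr)\le\frac L2-\frac g{2K+1}.
\]
If $\lambda\ge\mu$, exchange the roles of $r$ and $c$ and use $i=2$ in place of $i=1$. This proves~\eqref{eq:claim}.

Now let $F$ be a spectral point, and take $\mu=1-f_2$ and $\lambda=1-f_3$. By~\eqref{eq:alpha}, $\mu+\lambda\ge\alpha f_1$. So~\eqref{eq:three} and~\eqref{eq:claim} give
\[
\log F(T)\ge(f_2+f_3)\frac L2+f_1\frac{\alpha g}{2K+1}.
\]
Since $2K+1=13+16L$, this is the stated rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alpha}]
The upper bound is the barrier. For the lower bound we may assume $\abar_T>0$. By Lemma~\ref{lem:gamma}, $\gamma(T)\ge\abar_T$ and $\AR(T)=\dim X$. In particular $\dim X$ is the largest dimension. Theorem~\ref{th:convert} and Lemma~\ref{lem:rate}, with $\nu=L/2$, give $\omega_T(p)\le2$ for $p=\alpha\gamma(T)/(13+16L)$. Finally $\alpha\ge1/2$ by~\eqref{eq:known}.
\end{proof}

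\begin{remark}
The restrictions that we obtain contain a fast rectangular algorithm as a subroutine, through~\eqref{eq:alpha}. Some such ingredient is unavoidable, since Theorem~\ref{th:alpha} for $T=\mm2$ already says that $\alpha>0$.
\end{remark}

\subsection{The converse for mixed methods}

\begin{proof}[Proof of Corollary~\ref{cor:mirror}]
The tensor $T\otimes T'$ has first dimension and asymptotic rank $N^2$. By~\eqref{eq:deriv} and Theorem~\ref{th:edge}, $\ell_Y$ and $\ell_Z$ are additive under $\otimes$. So $\gamma(T\otimes T')=w/L$, where $w=L-\ell_Y-\ell_Z$ is computed for $T$. By Theorem~\ref{th:convert} and Lemma~\ref{lem:rate} it suffices to show that $w>0$.

Apply~\eqref{eq:three} with $i=1$ to the spectral point $\zeta^{(1-t,0,t)}$ and let $t\to0$. This gives $\ell_Z\le c_1$, and hence $w\ge I(E_1)$. Symmetrically, $w\ge I(E_2)$. Suppose that $w\le0$. Then $E_1$ and $E_2$ are rectangles, so both Harder--Narasimhan filtrations have a single step. Thus $\ell_Y=\log(N/\dim Y)$ and $\ell_Z=\log(N/\dim Z)$, and $w\le0$ says that $\dim Y\cdot\dim Z\le N$. Hence $X=Y\otimes Z$ is an outer product.
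\end{proof}

\section{A converse for very rectangular shapes}\label{sec:large}

It is convenient to exchange the first and third legs, so that the two large legs are $X$ and $Y$. This exchange permutes the spectral points, and it turns a rate $(a,b,c)$ into $(a,c,b)$.

\subsection{A weakest tensor}

For $N\ge2$ let $J$ be an $N\times N$ nilpotent matrix of rank one, and define
\[
U_N=\{y\otimes z_0+Jy\otimes z_1:\ y\in\FF^N\}\subseteq\FF^N\otimes\FF^2.
\]
Thus $U_2=W$. The next lemma reduces every tensor of interest to $U_N$, with no loss on either large leg.

We use Amitsur's theorem (see~\cite[Section~3.2]{Row80}): generic $d\times d$ matrices $\xi_1,\dots,\xi_h$ lie in a division $\FF$-subalgebra $\mathcal D$ of the $d\times d$ matrices over the field of rational functions in their entries. Division algebras were used in a similar way to study noncommutative rank in~\cite{IQS17,DM18}.

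\begin{lemma}\label{lem:weakest}
Let $S$ be given by $X\subseteq Y\otimes Z$ with $\dim X=\dim Y=N$. Suppose that the column maps $K_1,\dots,K_h\colon X\to Y$ are linearly independent and have full noncommutative rank, and that $h\ge2$. Then for some $d$ the tensor $S\otimes\mm{d,1,1}$ degenerates to $U_N\otimes\mm{d,1,1}$. In particular, every rate of $U_N$ is a rate of $S$.
\end{lemma}

\begin{proof}
Choose $d$ so that $A=\sum_iK_i\otimes\xi_i$ is invertible. As an $N\times N$ matrix over $\mathcal D$ it is not a zero divisor, so its inverse also has entries in $\mathcal D$. Put
\[
\Psi=(K_1\otimes 1)A^{-1}\in\operatorname{End}(Y)\otimes\mathcal D.
\]
If $\Psi$ were of the form $1\otimes u$, then $u\ne0$ and $A=K_1\otimes u^{-1}$. This is impossible, because the $K_i$ are independent and $\xi_2\ne0$.

Write $\Psi=\sum_sP_s\otimes u_s$, with $u_s\in\mathcal D$ linearly independent over $\FF$. Some $P_s$ is not a scalar. So there are $v\in Y$ and $\varphi\in Y^*$ with $\varphi(v)=0$ and $\varphi(P_sv)\ne0$ for this $s$. The element
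\[
u=(\varphi\otimes1)\,\Psi\,(v\otimes1)=\sum_s\varphi(P_sv)\,u_s
\]
of $\mathcal D$ is nonzero, and so it is an invertible matrix. Specialise the $\xi_i$ to matrices over $\FF$ for which $A$ and $u$ remain invertible.

Each of the maps $A$ and $K_1\otimes1$ from $X\otimes\FF^d$ to $Y\otimes\FF^d$ is induced by a linear map $Z\otimes\FF^d\to\FF^d$. Applying both, we restrict $S\otimes\mm{d,1,1}$ to the graph
\[
\{(x,\Psi x):x\in Y\otimes\FF^d\}\subseteq Y\otimes(\FF^d\oplus\FF^d).
\]
Choose a basis of $Y$ whose first vector is $v$ and whose last coordinate function is $\varphi$. Apply $B=\operatorname{diag}(\eps,1,\dots,1,\eps^{-1})$ to $Y$, and multiply the second copy of $\FF^d$ by $\eps^2$. We get the graph of $\eps^2(B\otimes1)\Psi(B^{-1}\otimes1)$. As $\eps\to0$, only the block in position $(N,1)$ survives, and this block is $u$. So the limit is the graph of $J\otimes u$, where $J$ is the matrix unit in position $(N,1)$. Applying $u^{-1}$ to the second copy of $\FF^d$ gives $U_N\otimes\mm{d,1,1}$.
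\end{proof}

\subsection{Rates of the weakest tensor}

The point of the next lemma is that $\nu$ is linear in $\eta$, while the loss $\chi$ is quadratic. Degenerating copies of a tensor that share a leg, in order to apply Theorem~\ref{th:sep}, is a device from~\cite{OAI26}.

\begin{lemma}\label{lem:U}
For $0\le\eta\le1$ put
\[
\nu=\frac{\eta\log2}{4N},\qquad
\chi=\frac1N\Bigl(\log4-H\bigl(\tfrac{1+2\eta}4,\tfrac{1-\eta}4,\tfrac{2-\eta}8,\tfrac{2-\eta}8\bigr)\Bigr).
\]
Then $(\nu+\chi,\ \log N-\nu-\chi,\ \nu)$ is a rate of $U_N$, and $0\le\chi\le11\eta^2/(8N)$.
\end{lemma}

\begin{proof}
By continuity we may take $\eta\in(0,1)$ rational. The space $W^{\otimes2}$ is spanned by
\begin{gather*}
y_{00}z_{00},\qquad y_{10}z_{00}+y_{00}z_{10},\qquad y_{01}z_{00}+y_{00}z_{01},\\
y_{11}z_{00}+y_{10}z_{01}+y_{01}z_{10}+y_{00}z_{11}.
\end{gather*}
It has two degenerations that leave the $y$-variables alone.
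\begin{enumerate}
\item[(A)] Set $z_{01}=z_{10}=z_{11}=0$. The result is spanned by the four elements $y_{ij}z_{00}$.
\item[(B)] Set $z_{11}=0$ and multiply $z_{00}$ by $\eps$. The limit is spanned by $y_{00}z_{00}$, $y_{00}z_{10}$, $y_{00}z_{01}$ and $y_{10}z_{01}+y_{01}z_{10}$.
\end{enumerate}

Choose $M$ so that $\eta M$ is an integer. The tensor $W^{\otimes2}\otimes\mm{M,1,1}$ consists of $M$ copies of $W^{\otimes2}$ with common rows and disjoint columns. Apply (B) to $\eta M$ copies and (A) to the others. The result splits by rows into a sum $S_1+S_2+S_3$ that shares the third leg. Row $y_{00}$ carries $S_1=\mm{(1+2\eta)M,1,1}$, and row $y_{11}$ carries $S_2=\mm{(1-\eta)M,1,1}$. The rows $y_{01},y_{10}$ carry $S_3$, which is a sum, sharing the second leg, of $(1-\eta)M$ copies of $\mm{1,2,1}$ and $\eta M$ copies of $\mm{1,1,2}$. The first dimension of $S_i$ is $4MQ_i$, where
\[
Q=\bigl(\tfrac{1+2\eta}4,\tfrac{1-\eta}4,\tfrac{2-\eta}4\bigr).
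\]

Apply~\eqref{eq:sep2} to $S_3$, weighting each summand by its first dimension. The copies of $\mm{1,1,2}$ have total weight $\kappa=\eta/(2-\eta)$, and we get
\[
\log F(S_3)\ge f_2\log(4MQ_3)+(f_3-f_2)(1-\kappa)\log2+f_1\kappa\log2.
\]
Next apply~\eqref{eq:sep2} to $S_1+S_2+S_3$ with the weights $Q$, and cancel $f_2\log M$ on both sides. Since $Q_3\kappa\log2=N\nu$ and $H(Q)+Q_3\log2=\log4-N\chi$, this gives
\begin{align*}
2\log F(W)&\ge f_2\log4+(f_3-f_2)\bigl(H(Q)+Q_3(1-\kappa)\log2\bigr)+f_1N\nu\\
&=f_3\log4+N\bigl((f_2-f_3)(\nu+\chi)+f_1\nu\bigr).
\end{align*}
The same two identities show that $N(\nu+\chi)\le\log4$, so $\log N-\nu-\chi\ge0$.

Finally, $U_N$ is a sum, sharing the third leg, of $W$ and $N-2$ copies of $\mm1$. With the weights $(2/N,1/N,\dots,1/N)$, inequality~\eqref{eq:sep2} gives
\[
\log F(U_N)\ge f_3\log N+\frac{2\log F(W)-f_3\log4}N
\ge f_3\log N+(f_2-f_3)(\nu+\chi)+f_1\nu.
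\]
This is the stated rate.

The number $N\chi$ is a relative entropy with respect to the uniform distribution on four points. So it is nonnegative, and it is at most the chi-square divergence, which is $\frac14(4\eta^2+\eta^2+\frac12\eta^2)=\frac{11}8\eta^2$.
\end{proof}

\subsection{The dichotomy}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Let $S$ be $T$ with the first and third legs exchanged.

(i) Since $T$ is an intermediate tensor, $S$ satisfies the hypotheses of Lemma~\ref{lem:weakest}. So by Lemma~\ref{lem:U}, $(\nu+\chi,\ \nu,\ \log N-\nu-\chi)$ is a rate of $T$ for every $\eta\in[0,1]$. At $\eta=0$ we have $\nu=\chi=0$. At $\eta=1$ we have $p\nu\ge\frac32\log2\cdot\log N>\log N$. So by continuity there is an $\eta>0$ with
\[
\log N-\nu-\chi=p\nu.
\]
For this $\eta$ we have $\nu\le(\log N)/p$, that is, $\eta\le4N\log N/(p\log2)$. Lemma~\ref{lem:rate} gives
\[
\omega_T(p)\le\frac{\log N}\nu=p+1+\frac\chi\nu\le p+1+\frac{11\eta}{2\log2}\le p+1+\frac{22}{(\log2)^2}\cdot\frac{N\log N}p,
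\]
and $22/(\log2)^2<46$.

(ii) Recall that $\zeta^\theta(T)\le\AR(T)$. If this is strict for some $\theta$ with $\theta_1=0$, then the claim follows from the definition of $\wbar_T$. Otherwise $\zeta^{(1-t,t,0)}(S)=\AR(T)$ for all $t\in[0,1]$. We apply Theorem~\ref{th:edge} to $S$. The values $t=0$ and $t=1$ show that its first two dimensions both equal $N=\AR(T)$. The value $t=1/2$ gives $\sum_u\sqrt{n_um_u}=N=\sum_u(n_u+m_u)/2$, so all slopes equal $1$. Hence the filtration has one step and $S$ is $Y$-semistable. By Theorem~\ref{th:blowup} we are in case~(i).
\end{proof}

\section{Explicit comparison with the barriers}\label{sec:explicit}

\subsection{The dual exponent via Coppersmith--Winograd tensors}

Recall that
\[
\CW_q=\sum_{i=1}^q(x_0y_iz_i+x_iy_0z_i+x_iy_iz_0)+x_0y_0z_{q+1}+x_0y_{q+1}z_0+x_{q+1}y_0z_0,
\]
and that its three dimensions and its asymptotic rank all equal $N=q+2$. Put $L=\log N$.

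\begin{corollary}\label{cor:cw}
For all $q\ge1$ we have $\gamma(\CW_q)=1$ and
\[
\frac1{26+32L}\le\alpha_{\CW_q}\le\abar_{\CW_q}\le\frac2L.
\]
\end{corollary}

\begin{proof}
The slices at $z_0$ and at $y_0$ are invertible. So both filtrations have a single step of slope $1$, and $\gamma(\CW_q)=1$. The lower bound follows from Theorem~\ref{th:convert}, Lemma~\ref{lem:rate} and $\alpha\ge1/2$.

On the support, the second and third indices are both nonzero only if the first is zero. So every distribution $P$ on the support satisfies
\[
H(P_2)+H(P_3)\le2\log2+(1+P_1(0))L.
\]
Take $\theta=(1-t,t/2,t/2)$. As $t\to0$, a maximiser of $\sum_i\theta_iH(P_i)$ has $H(P_1)\to L$, and hence $P_1(0)\to1/N$. Therefore
\[
2\log\zeta^\theta(\CW_q)\le2(1-t)L+t\bigl(2\log2+(1+1/N)L\bigr)+o(t).
\]
If $\wbar_{\CW_q}(p)\le2$, then the left-hand side is at least $(2-(1-p)t)L$. Letting $t\to0$ gives $pL\le2\log2+L/N<2$.
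\end{proof}

In particular, the loss of a factor of order $\log N$ against $\gamma(T)$ in Theorem~\ref{th:convert} is necessary.

\subsection{Large $p$ via the weakest tensor}

After exchanging legs, $U_N$ becomes
\[
V_N=\sum_{i=1}^Nx_0y_iz_i+x_1y_1z_N.
\]
It has asymptotic rank $N$, because $J$ is a limit of diagonalisable matrices. So Theorem~\ref{th:large}(i) applies to it. The barrier comes within a factor $O(\log^2p)$ of the error term there.

\begin{lemma}\label{lem:Ubarrier}
For fixed $N\ge2$ and $p\to\infty$,
\[
\wbar_{V_N}(p)\ge p+1+(1-o(1))\frac{N\log N}{p\log^2p}.
\]
\end{lemma}

\begin{proof}
Put $L=\log N$, $w=\log(p\log p)$, $t=NL/(pw^2)$ and $s=tw/(1-t)$. Take $\theta=(t,\frac{1-t}2,\frac{1-t}2)$. Let $Q_1,Q_2,Q_3$ be the distributions on the three legs that are proportional to
\[
(1,e^{-w}),\qquad(e^s,1,\dots,1,e^{-s}),\qquad(e^{-s},1,\dots,1,e^s).
\]
Since $tw=(1-t)s$, the function $-\sum_i\theta_i\log Q_i$ has the same value at every point of the support, namely $t\log(1+e^{-w})+(1-t)\log(N-2+2\cosh s)$. Entropy is at most cross entropy, so
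\[
\log\zeta^\theta(V_N)\le(1-t)L+\delta,\qquad\text{where }\delta=te^{-w}+\frac{2\cosh s-2}N=(1+o(1))\frac{tL}p.
\]
It follows that
\[
\wbar_{V_N}(p)-(p+1)\ge\frac{2t-(p+1)\delta/L}{1-t+\delta/L}=(1-o(1))\,t.\qedhere
\]
\end{proof}

\end{document}
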